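# Towards Decodable Graph Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network (GNN) loses no information about a neighborhood if it aggregates it with an injective set function. Mao, Yao and Luo proved that a sum of continuous features can be injective on sets of at most $M$ vectors in $\mathbb R^d$, and later work reduced the number of features to $2Md+1$. These low-dimensional constructions give no efficient way to read the neighborhood back from the sum. We construct a sum aggregation with $(2M-1)d+1$ features that is injective on all multisets of at most $M$ vectors and can be evaluated and inverted in polynomial time on every input. On the unit cube, its features are polynomials with integer coefficients of polynomial bit length. We also give a deterministic construction with $2Md+1$ features that can be inverted in polynomial time from approximate sums. Consequently, any neighborhood aggregation can be simulated by a sum of fewer than $2Md+1$ features, with additive polynomial overhead.

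## 1 Introduction

A GNN computes node representations by repeatedly summarizing the representations found in each neighborhood. If this summary is injective, the network can distinguish everything that the Weisfeiler–Lehman (WL) test distinguishes [2]. For continuous attributes, Mao, Yao and Luo [1, Theorem 2] showed that there are continuous transformation functions $\Phi:\mathbb R^d\to\mathbb R^D$ for which

$$f(X)=\sum_{x\in X}\Phi(x)\tag{1}$$

is injective on sets of at most $M$ vectors. They also showed that $D\ge Md$ is necessary. For general $M$ and $d$, the smallest published width that we know is $D=2Md+1$, due to Dym and Gortler [4] and Amir et al. [5].

Injectivity is useful because every set function $F$ then factors as $(F\circ f^{-1})\circ f$. However, this factorization is only as efficient as $f^{-1}$. The constructions of width $2Md+1$ use generic features, so inverting them means solving an unstructured nonlinear system in $Md$ unknowns. Efficient inversion at linear width is known when the first coordinates of the vectors are distinct [1], or when the input is fixed before the features are drawn [7]. To our knowledge, no sum aggregation of width $O(Md)$ was known to be invertible in polynomial time on all inputs.

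We show that efficient inversion requires no additional width. This paper makes three contributions. (1) We construct a sum aggregation of width $(2M-1)d+1$ with an exact polynomial-time decoder for all multisets. (2) We give an explicit aggregation of width $2Md+1$ whose decoder needs only polynomially many digits of the sum. (3) We derive GNN layers from whose outputs the full WL label of a node can be recovered efficiently.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$, and let $x[a]$ be the $a$th entry of $x$. Let $\mathcal X_M(\Omega)$ be the collection of multisets of at most $M$ points of $\Omega$; this includes all sets of that size. The distance $\operatorname{dist}(X,Y)$ is the minimum, over bijections from $X$ to $Y$, of the largest $\ell_\infty$ distance between matched points. It is infinite if $|X|\ne|Y|$. If $\Phi$ is continuous, then (1) is a continuous set function in the sense of [1].

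**Model of computation.** An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. A *root call* returns the roots, with multiplicities, of a real-rooted univariate polynomial of degree at most $M$. Such a call is already used to invert power sums when $d=1$. *Polynomial time* refers to ordinary bit complexity.

**Power sums.** If $n\le M$, Newton's identities convert the sums $\sum_{i=1}^n t_i^j$, $j\in[M]$, into the coefficients of

$$t^{M-n}\prod_{i=1}^n(t-t_i).\tag{2}$$

**Tools from geometry and lattice reduction.** We use the following published results.

**Lemma 1.**

(a) [10] Let $W$ be a Zariski-open subset of the common complex zero set of $s$ polynomials of degree at most $\delta$, where $\delta\ge1$. If $k>\dim W$, then the image of $W$ under a coordinate projection to $\mathbb C^k$ lies in the zero set of a nonzero polynomial of degree at most $\delta^s$.

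(b) [11] A nonzero polynomial of degree at most $\Delta$ has at most $\Delta q^{k-1}$ zeros in $[q]^k$.

(c) [12] The zero set in $\mathbb R^k$ of a real polynomial of degree at most $\Delta$, where $\Delta\ge1$, has at most $(2\Delta)^k$ connected components.

Part (a) combines the Bézout inequality with two standard facts: projections do not increase degree, and a proper irreducible subvariety lies in a hypersurface of no larger degree.

**Lemma 2.** Each of the following can be done in polynomial time.

(a) [8] Factor a univariate polynomial over $\mathbb Q$.

(b) [8] Given $w\in\mathbb Q^n$ and a rational $0<\varepsilon<1$, find an integer $1\le a\le 2^{n^2}\varepsilon^{-n}$ and $u\in\mathbb Z^n$ with $\|aw-u\|_\infty\le\varepsilon$.

(c) [8, 9] Given an integer matrix, find a basis $b_1,b_2,\dots$ of its integer kernel whose Gram–Schmidt vectors $b_i^*$ satisfy $\|b_j\|_2^2\le2^{i-1}\|b_i^*\|_2^2$ for $j\le i$.

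## 3 Methods

### 3.1 Decodable set representation

For $M=1$, the function $\Phi(x)=(1,x)$ suffices. Our main theorem treats all other sizes.

**Theorem 1.** Let $M\ge2$, $d\ge1$ and $D=(2M-1)d+1$. A randomized algorithm running in time $\operatorname{poly}(M,d)$ outputs a formula for a polynomial map $\Phi:\mathbb R^d\to\mathbb R^D$ with integer coefficients. With probability at least $1-2^{-Md}$, both of the following hold.

1. The set function (1) is injective on $\mathcal X_M([0,1]^d)$.
2. A deterministic algorithm recovers **every** $X\in\mathcal X_M([0,1]^d)$ from $f(X)$, using $\operatorname{poly}(M,d)$ operations and at most $4d/3$ root calls. If $X$ is rational, the whole recovery takes time polynomial in $M$, $d$ and the bit length of $X$.

Both conclusions hold on $\mathcal X_M(\mathbb R^d)$ for the continuous map $\Phi\circ\sigma$, where $\sigma$ applies $t\mapsto\frac12+\frac{t}{2(1+|t|)}$ to each entry.

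The transformation function is defined as follows. Set

$$m=d+\lfloor d/3\rfloor,\qquad E=D-mM.$$

Define $m$ *hash functions* by $g_i(x)=x[i]$ for $i\le d$, and

$$g_i(x)=\sum_{t=1}^{2M^2d}\ \sum_{j=0}^{2M-1}\theta_{i,t,j}\Big(\sum_{a=1}^d t^{a-1}x[a]\Big)^j\qquad(d<i\le m).\tag{3}$$

For a tuple $I=(i_1,\dots,i_k)$, write $g_I=(g_{i_1},\dots,g_{i_k})$. For $e\in[E]$ and $I\in[m]^4$, let $P_{e,I}$ be a polynomial in four variables, of degree less than $M$ in each. Put

$$\psi_e(x)=\sum_{I\in[m]^4}P_{e,I}(g_I(x)),\qquad \Psi=\Big[(g_i^j)_{i\in[m],\,j\in[M]},\ (\psi_e)_{e\in[E]}\Big],\qquad \Phi(x)=\Psi(x+p).\tag{4}$$

The coefficients in (3), the coefficients of the $P_{e,I}$ and the entries of $p$ are independent and uniform in $[q]$. Here $q$ is an explicit integer with $\operatorname{poly}(M,d)$ bits.

The power sums in (4) reveal the values taken by each hash function, but not which values belong to the same vector. That correspondence is determined by an integer table counting the joint values of four hash functions, and the remaining $E$ features are linear equations in this table. An unfavorable input can give these equations spurious integer solutions. However, each independent spurious solution imposes $E>Md/6$ conditions on an input that has only $Md$ parameters. The short integer solutions therefore span a space of bounded dimension, for every input. Lattice reduction finds this space, and the decoder searches it exhaustively.

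The full proof is in the supplementary material. It has four steps: describing the exceptional coefficients, avoiding them, proving injectivity, and decoding.

Theorem 1 assumes that the sum is known exactly. The next theorem removes this assumption and the randomness, at the cost of $d$ more features and a transformation function that is not polynomial.

**Theorem 2.** Let $M,d\ge1$, $r\ge0$ and $D=2(Md+r)+1$. There is an explicit map $\Phi:[0,1]^d\to\mathbb R^D$ with the following properties, for every integer $b\ge1$.

1. If $\|x-x'\|_\infty=\delta>0$, then $\|\Phi(x)-\Phi(x')\|_\infty\le10\,\delta\log_2(2/\delta)$.
2. For rational $x$, the vector $\Phi(x)$ can be computed within $2^{-b}$ in time polynomial in $D$, $b$ and the bit length of $x$.
3. Let $X\in\mathcal X_M([0,1]^d)$. Suppose that $y\in\mathbb Q^D$ agrees with $f(X)$ within $2^{-12D^4b}$ in all but at most $r$ entries. From $y$ one can compute $\hat X$ with $\operatorname{dist}(\hat X,X)\le2^{-b}$, in time polynomial in $D$, $b$ and the bit length of $y$.

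For $r=0$, this gives an injective aggregation of width $2Md+1$. Each further pair of features corrects one arbitrarily corrupted entry.

### 3.2 Decodable graph representation

Consider graphs of maximum degree at most $M$, with attributes $H^{(0)}(v)\in\mathbb R^{d_0}$.

**AGGREGATE and COMBINE functions.** Let $\Phi_k$ be the transformation function of Theorem 1 on $\mathbb R^{d_k}$. Combining by concatenation gives the propagation rule

$$H^{(k+1)}(v)=\Big[H^{(k)}(v),\ \sum_{w\in\mathcal N(v)}\Phi_k\big(H^{(k)}(w)\big)\Big],\qquad d_{k+1}=2Md_k+1.\tag{5}$$

The WL label of $v$ at depth $0$ is its attribute. Its label at depth $k+1$ consists of its label at depth $k$ and the multiset of its neighbors' labels at depth $k$.

**Corollary 1.** Count a root call as one operation.

(a) Let $f$ be as in Theorem 1. If a function $F$ on $\mathcal X_M(\mathbb R^d)$ can be computed in $t$ operations, then $F=\rho\circ f$, where $\rho$ can be computed on the image of $f$ in $t+\operatorname{poly}(M,d)$ operations.

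(b) Under (5), the WL label of $v$ at depth $L$ can be recovered from $H^{(L)}(v)$ in $\operatorname{poly}(d_L)$ operations.

**READOUT function.** For graphs with at most $n$ nodes, apply Theorem 1 with parameters $n$ and $d_L$. The resulting graph embedding can be decoded into the multiset of all WL labels at depth $L$ in $\operatorname{poly}(n,d_L)$ operations.

## 4 Related Work

**Injective sum aggregation.** Power sums settle the case $d=1$ [3, 17]. For vectors, Wang et al. [6] obtained polynomial width by coupling linear projections. The width $2Md+1$ was reached with random polynomials in [4] and with random analytic networks in [5]. Syed, Nambiar and Siegel [18] prove lower bounds on the width that hold even for approximation. The following table compares the constructions of linear width.

| Construction | Width | Inputs covered | Polynomial-time inverse |
|---|---|---|---|
| Explicit formula of [1] | $Md+1$ | distinct first coordinates | yes |
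| [7], with power sums of each projection | $M(d+1)$ | one fixed input, with high probability | yes |
| [4, 5] | $2Md+1$ | all multisets | none given |
| Theorem 1 | $(2M-1)d+1$ | all multisets | yes, exact |
| Theorem 2 | $2Md+1$ | all multisets in the cube | yes, from approximate sums |

**Recovery by lattice reduction.** The closest algorithmic work is that of Andoni, Hsu, Shi and Sun [7]. They recover a fixed set from $d+1$ unordered random projections by adapting the subset-sum algorithm of Lagarias and Odlyzko [14]. The idea of restoring correspondences by lattice reduction is theirs. In their setting, spurious short relations are absent with high probability. A guarantee for all inputs has to allow such relations, and our contribution is to design features for which their rank is always bounded. We pass from real to integer equations by the method of Frank and Tardos [13].

**Other techniques.** Our dimension counts are of the kind used in [4, 5]. Obtaining small integer coefficients from degree bounds follows Heintz and Schnorr [15]. Saving dimensions by restricting the domain is an idea used for regular maps by Buczyński et al. [16]. Theorem 2 uses the shifted grids of Kolmogorov's superposition theorem [19, 20], of which Brattka gave a computable version [21]. It combines them with power-sum encodings of integer sets [22] and the standard majority rule in a metric space [23].

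## 5 Conclusion

We have shown that the injective sum aggregation of [1] can be made invertible in polynomial time on every input, at a width below $2Md+1$. The results are theoretical. The exponents in the running times are large, and Theorem 2 needs far more digits than floating-point arithmetic provides. We do not close the gap to the lower bound $Md$, and we leave open whether polynomial features of this width admit an efficient decoder from approximate sums.

## Supplementary Material: Proofs

We first record the form of lattice reduction that the decoder needs. The argument is that of [8, 13].

**Lemma 3.** Given a real matrix $C$ with $n$ columns and an integer $U\ge1$, one can find linearly independent vectors $b_1,\dots,b_s\in\mathbb Z^n\cap\ker C$ such that

- $\|b_j\|_2\le2^{(n-1)/2}U$ for every $j$, and
- their span contains every $v\in\mathbb Z^n\cap\ker C$ with $\|v\|_1\le U$.

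The number of operations is polynomial in the dimensions of $C$ and in $\log U$. For rational $C$, the computation takes polynomial time.

*Proof.* Call $v\in\mathbb Z^n\cap\ker C$ *short* if $\|v\|_1\le U$. We first find an integer matrix $C'$ of polynomial bit length whose kernel lies in $\ker C$ and contains all short vectors. If $C$ is rational, we clear denominators.

Otherwise, take a nonzero row $w$ and scale it so that $\|w\|_\infty=1$. Let $\varepsilon=1/(4U)$. By bisection, find a dyadic vector within $2^{-n^2}\varepsilon^{n+1}$ of $w$ in each entry. Applying Lemma 2(b) to it gives $a$ and $u$ with

$$\|aw-u\|_\infty\le 1/(2U).$$

Put $w'=aw-u$. Wherever $w[i]\in\{0,\pm1\}$, the entry $w'[i]$ is an integer of absolute value less than $1$, hence zero. Thus $w'$ has smaller support than $w$. For short $v$, the integer $u\cdot v=-w'\cdot v$ has absolute value at most $1/2$, so $u\cdot v=w'\cdot v=0$.

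Record $u$ and repeat with $w'$ until the row vanishes, which takes at most $n$ rounds. The original row is a real linear combination of the recorded vectors. Hence the vectors recorded for all rows form a suitable $C'$.

Now apply Lemma 2(c) to $C'$. Let $s$ be the last index with $\|b_s^*\|_2\le U$, or $s=0$ if there is none. The length bound for $b_1,\dots,b_s$ follows. A lattice vector whose last nonzero coefficient has index $i$ has Euclidean length at least $\|b_i^*\|_2$. Therefore every short vector lies in the span of $b_1,\dots,b_s$. ∎

### Proof of Theorem 1

We translate by $p$ and work with $\Psi$ on the cube $Q=p+[0,1]^d$. Let $\theta\in\mathbb C^T$ collect the coefficients of all the $g_i$ and $P_{e,I}$. Since $m\le4d/3$ and $M\ge2$,

$$E\ge\tfrac23Md-d+1>\tfrac16Md,\qquad M(2d-m)-E=d-1.\tag{6}$$

Set $R=(mM)^4$ and $B=(M+1)(R+1)2^R$.

For a finite set $Z\subset\mathbb C^d$, a *cell* is a pair $(I,u)$ with $I=(i_1,\dots,i_4)\in[m]^4$ and $u\in g_{i_1}(Z)\times\dots\times g_{i_4}(Z)$. If every $g_i$ takes at most $M$ values on $Z$, there are at most $R$ cells. Let $A_Z$ be the matrix with rows indexed by $e\in[E]$, columns indexed by cells, and entries $P_{e,I}(u)$. The *table* of a function $\lambda:Z\to\mathbb Z$ is

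$$\tau_\lambda(I,u)=\sum_{z\in Z:\ g_I(z)=u}\lambda(z).$$

By (4),

$$A_Z\tau_\lambda=\sum_{z\in Z}\lambda(z)\,\big(\psi_e(z)\big)_{e\in[E]}.\tag{7}$$

For a multiset $X$, we write $\tau_X$ for the table of its multiplicity function.

**1. The exceptional coefficients.**

A *pattern* $\pi$ consists of an integer $1\le N\le2M$ and partitions $\pi_1,\dots,\pi_m$ of $[N]$. Put $\kappa=\sum_i(N-|\pi_i|)$, where $|\pi_i|$ is the number of blocks. Distinct points $z_1,\dots,z_N\in\mathbb C^d$ *have pattern* $\pi$ if, for each $i$, the equality $g_i(z_a)=g_i(z_b)$ holds exactly when $a$ and $b$ share a block of $\pi_i$. The cells of $Z=\{z_1,\dots,z_N\}$ are then indexed by $I$ and four blocks, independently of $z$ and $\theta$.

Let $v_1,\dots,v_r$ be linearly independent integer vectors indexed by these cells. If $r>0$, assume that $|\pi_i|\le M$ for all $i$. Define

$$W=\{(z,\theta):\ z\text{ has pattern }\pi,\ \ A_Zv_1=\dots=A_Zv_r=0\}.$$

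We claim that

$$\dim W\le T+Nd-\kappa-rE.\tag{8}$$

First, the partitions $\pi_1,\dots,\pi_d$ confine $z$ to a linear subspace of codimension $\sum_{i\le d}(N-|\pi_i|)$.

Next, fix $z$. A pair of distinct points is identified by the linear form $\sum_at^{a-1}x[a]$ for at most $d-1$ values of $t$. Since $\binom{2M}{2}(d-1)<2M^2d$, one of the forms in (3) is injective on $Z$. By univariate interpolation, each $g_i$ with $i>d$ can take arbitrary values on $Z$. Thus $\pi_i$ imposes $N-|\pi_i|$ independent linear conditions on the coefficients of $g_i$.

Finally, fix $z$ and all the $g_i$. Each $P_{e,I}$ can take arbitrary values on a product of four sets of size at most $M$. So the linear map from the coefficients of the $P_{e,I}$ to $A_Z$ is onto, and the equations $A_Zv_k=0$ impose $rE$ independent conditions. Adding the dimensions of the base and the fibers proves (8).

We consider all sets $W$ of the following three types, with the entries of the $v_k$ bounded by $B$ in absolute value.

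- **Type 1:** $r=0$ and $\kappa>Nd$. Then $\dim W<T$.
- **Type 2:** $r=6$ and $N\le M$. By (6), $\dim W\le T+Md-6E<T$.
- **Type 3:** $r=1$ and every block of every $\pi_i$ has at least two elements. Then $|\pi_i|\le M$ and $\kappa\ge mN/2$. By (6), $\dim W\le T+M(2d-m)-E<T+d$.

There are at most $n_0=6M(2M)^{2Mm}(2B+1)^{6R}$ such sets. Each is Zariski open in the zero set of at most $2Mm+6E$ polynomials in $(z,\theta)$, of degree at most $8M^2$.

Apply Lemma 1(a), projecting to $\theta$ for Types 1 and 2, and to $(z_1,\theta)$ for Type 3. Multiply all the resulting polynomials and their coefficientwise conjugates. We obtain a nonzero real polynomial $G(x,\theta)$ of degree at most

$$\Delta=2n_0(8M^2)^{2Mm+6E}.$$

If $(z,\theta)$ lies in a set of Type 1 or 2, then $G(\cdot,\theta)$ vanishes identically. If it lies in a set of Type 3, then $G(z_1,\theta)=0$.

**2. Avoiding the exceptional coefficients.**

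Let $q$ be the least power of two with $q\ge2^{Md+1}(16\Delta)^d$. Both $\log q$ and $T$ are polynomial in $M$ and $d$, so the formula (4) can be sampled in polynomial time. The polynomial $G$ is used only in the analysis.

By Lemma 1(b), the probability that $G(\cdot,\theta)$ vanishes identically is at most $\Delta/q$. Suppose it does not, and let $V\subset\mathbb R^d$ be its zero set. We count the cubes $p+[0,1]^d$, $p\in[q]^d$, that meet $V$. For each such cube, choose a face of least dimension that meets $V$.

By Lemma 1(b), at most $\Delta(q+1)^{d-1}$ of the chosen faces are vertices. A chosen face of positive dimension has relative boundary disjoint from $V$. Its relative interior therefore contains a whole connected component of the intersection of $V$ with its affine hull. For each nonempty set of coordinate directions, there are at most $(q+1)^{d-1}$ such hulls. By Lemma 1(c), each hull accounts for at most $(2\Delta)^d$ chosen faces.

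There are $2^d$ sets of directions, and a face belongs to at most $2^d$ cubes. So the number of cubes meeting $V$ is at most

$$4^d(2\Delta)^d(q+1)^{d-1}\le(16\Delta)^dq^{d-1}.$$

Hence, with probability at least $1-2^{-Md}$, the polynomial $G(\cdot,\theta)$ has no zero in $Q$. We assume this from now on. It has two consequences.

**(A)** If $Z\subset\mathbb R^d$ has between $1$ and $M$ points, then $\ker A_Z$ does not contain six linearly independent integer vectors with entries bounded by $B$.

**(B)** If $Z\subset\mathbb R^d$ has between $1$ and $2M$ points, then there are $z\in Z$ and $J\in[m]^3$ such that $g_J(z')\ne g_J(z)$ for all other $z'\in Z$.

Property (A) is the exclusion of Type 2. For (B), the coordinate functions suffice if $d\le3$. If $d\ge4$, then $m\ge6d/5$. If every nonempty fiber of every $g_i$ on $Z$ had at least seven points, we would have

$$\kappa\ge\tfrac67\,m|Z|\ge\tfrac{36}{35}\,d|Z|,$$

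which is Type 1 and is excluded. So some nonempty fiber has at most six points. Unless it is a singleton, split it by a coordinate that is not constant on it, and keep a smallest class. This class has at most three points, and one more split leaves a single point. We have used at most three hash functions, which proves (B).

**3. Injectivity.**

The power sums in $f(X)$ determine the polynomial (2) for each $g_i$. Since $g_1\ge1$ on $Q$, the polynomial for $g_1$ determines $|X|$. It follows that $f(X)$ determines the multiset of values of every $g_i$ on $X$.

Suppose that $X\ne Y$ in $\mathcal X_M(Q)$ and $f(X)=f(Y)$. Let $\lambda$ be the difference of their multiplicity functions, and let $Z=\{z_1,\dots,z_N\}$ be its support. The function $\lambda$ sums to zero on every fiber of every $g_i$. Each nonempty fiber in $Z$ therefore has at least two points.

The table $\tau_\lambda$ has entries bounded by $M$, and it is nonzero by (B). By (7), $A_Z\tau_\lambda=0$. So $(z,\theta)$ lies in a set of Type 3, and $G(z_1,\theta)=0$. This contradicts $z_1\in Q$.

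**4. Decoding.**

Using $m$ root calls, recover $|X|$ and the sets $V_i=g_i(Z)$, where $Z$ is the support of $X$. If $X$ is empty, stop. Otherwise, the sets $V_i$ determine the cells and the matrix $A=A_Z$.

Let $y$ consist of the last $E$ entries of $f(X)$. By (7), the vector $(\tau_X,1)$ lies in the kernel of $C=[A\mid-y]$. Its $\ell_1$ norm is $m^4|X|+1\le R+1$. Apply Lemma 3 with $U=R+1$. This gives vectors $b_j=(v_j,t_j)$, $j\in[s]$, whose span contains $(\tau_X,1)$.

We claim that $s\le6$. The integer vectors $v_j-t_j\tau_X$ lie in $\ker A$ and have entries bounded by $B$. The linear map $(v,t)\mapsto v-t\tau_X$ has a one-dimensional kernel, so at least $s-1$ of these vectors are linearly independent. Property (A) gives $s-1\le5$.

By Gaussian elimination, choose $s$ coordinates that determine a vector in the span of the $b_j$. Try all values in $\{0,\dots,M\}$ for these coordinates. Keep the resulting vectors $(\tau,1)$ whose entries all lie in $\{0,\dots,M\}$. This produces at most $(M+1)^6$ candidate tables, one of which is $\tau_X$.

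For each candidate $\tau$, repeat the following until the table is zero, for at most $M$ rounds.

- Search for $J=(i_1,i_2,i_3)\in[m]^3$ and $u\in V_{i_1}\times V_{i_2}\times V_{i_3}$ such that, for each $a\in[d]$, exactly one $x_a\in V_a$ has $\tau\big((J,a),(u,x_a)\big)\ne0$.
- Record one copy of $x=(x_1,\dots,x_d)$ and subtract its table from $\tau$.

Discard the candidate if the search fails or if some $g_i(x)\notin V_i$.

Suppose the current table is that of a nonempty submultiset of $X$. Then the search succeeds by (B). Since the entries are counts, every successful search returns a point of that submultiset. Thus the candidate $\tau_X$ yields $X$.

Every recorded point lies in $V_1\times\dots\times V_d\subset Q$, so every multiset $Y$ produced belongs to $\mathcal X_M(Q)$. Output one with $f(Y)=f(X)$. By Step 3, it is $X$.

All these computations use $\operatorname{poly}(M,d)$ operations. If $X$ is rational, then $f(X)$, the $V_i$ and $A$ are rational with polynomial bit length. The root calls can then be carried out by Lemma 2(a), and Lemma 3 runs in polynomial time.

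Finally, $\sigma$ is a homeomorphism from $\mathbb R^d$ onto $(0,1)^d$. Its inverse sends an entry $t$ to $(2t-1)/(1-|2t-1|)$. Both maps take $O(d)$ operations and preserve rationality, which proves the statement for $\mathbb R^d$. ∎

### Proof of Theorem 2

Put $\omega=2D^2$ and $K_k=\omega^k$. We construct each feature $\phi_\ell$, $\ell\in[D]$, as a limit of functions $\phi_\ell^{(k)}$, starting from $\phi_\ell^{(0)}=0$.

**1. The construction at one scale.**

Fix $k\ge1$, and write $K=K_k$, $h=2^{-K}$ and $\beta=2^{3MdK}$. For a grid point $c\in\{0,\dots,2^K\}^d$, define

$$\iota(c)=1+\sum_{a=1}^dc[a](2^K+1)^{a-1},\qquad \gamma(c)=\sum_{j=1}^M\iota(c)^j\beta^{-j}.$$

The labels $\iota(c)$ are distinct integers in $[1,2^{2dK}]$, and $M2^{2MdK}<\beta$. So the sum of $\gamma$ over a multiset of at most $M$ grid points lies in $[0,1)$, and its base-$\beta$ digits are the first $M$ power sums of the labels. By (2) and Lemma 2(a), the multiset can be recovered from this sum in polynomial time.

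Define pairwise disjoint open sets and associated staircase functions by

$$O_\ell=\bigcup_{j=0}^{2^K-1}\Big(jh+\frac{(\ell-1)h}{D},\ jh+\frac{\ell h}{D}\Big),\qquad s_\ell(t)=\frac Dh\operatorname{length}\big(O_\ell\cap[0,t]\big).$$

The function $s_\ell$ is $(D/h)$-Lipschitz, maps $[jh,(j+1)h]$ into $[j,j+1]$, and takes integer values outside $O_\ell$. Applying $s_\ell$ and the floor function entrywise, set

$$\alpha_\ell(c)=h\Big(\big\lfloor\phi_\ell^{(k-1)}(hc)/h\big\rfloor+\gamma(c)\Big),\qquad \phi_\ell^{(k)}(x)=\int_0^1\alpha_\ell\big(\lfloor s_\ell(x)+t\mathbf 1\rfloor\big)\,dt.\tag{9}$$

The integral is a convex combination of at most $d+1$ values $\alpha_\ell(c)$. Each grid point $c$ that occurs satisfies $\|hc-x\|_\infty\le h$.

**2. Convergence, continuity and evaluation.**

Let $\Lambda_k$ be the largest Lipschitz constant of the $\phi_\ell^{(k)}$ for the $\ell_\infty$ norm. We have $|\alpha_\ell(c)-\phi_\ell^{(k-1)}(hc)|\le h$. Hence the values of $\alpha_\ell$ at adjacent grid points differ by at most $h(\Lambda_{k-1}+2)$. Since $\int_0^1|\lfloor u+t\rfloor-\lfloor u'+t\rfloor|\,dt=|u-u'|$, equation (9) gives

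$$\Lambda_k\le dD(\Lambda_{k-1}+2),\qquad \|\phi_\ell^{(k)}-\phi_\ell^{(k-1)}\|_\infty\le2^{-K_k}(\Lambda_{k-1}+1).$$

As $\Lambda_0=0$ and $2dD\le\omega$, induction gives $\Lambda_k+2\le2K_k$. The bounds $2K_k2^{-K_{k+1}}$ on successive differences decrease by a factor of at least two at each step. So the limit $\phi_\ell$ exists, and

$$\|\phi_\ell-\phi_\ell^{(k)}\|_\infty\le4K_k2^{-K_{k+1}}.\tag{10}$$

Set $\Phi=(\phi_1,\dots,\phi_D)$.

Given $\delta=\|x-x'\|_\infty\in(0,1]$, take the least $k\ge0$ with $2^{-K_{k+1}}\le\delta$. Then $K_k\le\log_2(2/\delta)$, and

$$|\phi_\ell(x)-\phi_\ell(x')|\le2K_k\delta+8K_k\delta.$$

This proves the first claim.

From now on, let $k$ be the least index with $K=K_k\ge b+2$. Then $k\ge1$ and $K_{k-1}<3b$, so $K_{k+1}\le12D^4b$. By (10), $\phi_\ell^{(k)}$ approximates $\phi_\ell$ within $2^{-b}$. Evaluating (9) recursively requires at most $2(d+1)^k\le2K$ calls, each on rationals of polynomial bit length. This proves the second claim.

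**3. Decoding.**

Use the grid at level $k$. Call $\ell$ *good* if $y[\ell]$ satisfies the assumed error bound and no coordinate of any point of $X$ lies in $O_\ell$. The points of $X$ have at most $Md$ coordinates in total, and the sets $O_\ell$ are disjoint. So at least $D-Md-r>D/2$ indices are good.

For good $\ell$, every $s_\ell(x)$ with $x\in X$ is a grid point, and (9) gives

$$S_\ell:=\sum_{x\in X}\phi_\ell^{(k)}(x)\ \in\ h\Big(\mathbb Z+\sum_{x\in X}\gamma(s_\ell(x))\Big).\tag{11}$$

In particular, $S_\ell$ is a multiple of $\eta=h\beta^{-M}=2^{-(3M^2d+1)K}\ge2^{-D^2K}$. By (10) and $D^2\ge8M+1$,

$$|y[\ell]-S_\ell|\le(4MK+1)\,2^{-2D^2K}<\eta/2.$$

Rounding $y[\ell]$ to the nearest multiple of $\eta$ therefore gives $S_\ell$ exactly. By Step 1, the fractional part of $S_\ell/h$ yields the multiset $X_\ell=\{hs_\ell(x):x\in X\}$, and $\operatorname{dist}(X_\ell,X)\le h$.

Run this procedure for every $\ell$, discarding the indices for which it does not return a multiset of grid points. Output a candidate that lies within $2h$ of the candidates of more than $D/2$ indices. Each distance test is a bipartite matching problem, so this takes polynomial time.

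Every good candidate qualifies. Conversely, any qualifying candidate lies within $2h$ of a good one, and hence within $3h<2^{-b}$ of $X$. ∎

### Proof of Corollary 1

For (a), let $\rho$ run the decoder of Theorem 1 and then evaluate $F$.

For (b), one decoder call recovers from $H^{(k+1)}(v)$ both $H^{(k)}(v)$ and the multiset of the neighbors' representations in layer $k$. These are at most $M+1$ vectors, and we recurse on each. The total number of calls is at most $\sum_{j<L}(M+1)^j\le(2M)^L\le d_L$, and each call uses $\operatorname{poly}(d_L)$ operations. ∎
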